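# A Short Proof of Consistency for Constraint-Based Learning of Augmented Naive Bayes, and the Limits of the Claim

Claude

*Autonomous unpublished manuscript*

## Abstract

Kikuya (2021) learns an Augmented Naive Bayes (ANB) classifier by running a constraint-based algorithm with the class variable added to every conditioning set. The main theorem of that thesis says that the output converges to an I-map ANB with the fewest parameters. Under the usual assumption that the true network is a perfect map, this claim is false, and we give a counterexample with five binary variables. We prove the claim whenever the moral graph of the ancestors of the class variable is chordal after the class variable is deleted. This covers every perfect map that satisfies the assumption of the thesis as printed. The condition is also necessary for any method that removes all edges between conditionally independent features. The proof consists of two short lemmas and needs no case analysis. Finally, we give a modified method that is consistent for every distribution with a perfect map.

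# Chapter 1. Introduction

A Bayesian network describes the conditional independences of a distribution by a directed acyclic graph (DAG). In an ANB classifier, the class variable is a parent of every feature (Friedman, Geiger, & Goldszmidt, 1997). Exact score maximization asymptotically finds an I-map ANB with the fewest parameters (Sugahara & Ueno, 2021), but it is feasible only for small networks.

Constraint-based methods reach larger networks. Yehezkel and Lerner (2009) introduced the RAI algorithm, Natori, Uto, and Ueno (2017) equipped it with a consistent Bayes factor test, and Honda et al. (2019) accelerated it by transitivity. Kikuya (2021), called *the thesis* below, adapted this method to ANBs. Related work appears in Sugahara, Kishida, Kato, and Ueno (2022).

Theorem 3.2 of the thesis claims that the adapted method converges to an I-map ANB with the fewest parameters. Its proof checks three local conditions by nested case analysis, concludes that the output is an I-map, and then passes from fewest edges to fewest parameters. However, those local conditions do not imply the I-map property (Kočka, Bouckaert, & Studený, 2001, Section 5), and the number of edges does not determine the number of parameters.

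In this paper, we show that the unrestricted claim is false, and we give a short proof of its correct form. The proof has two steps. Under a chordality condition, the independences given the class variable are exactly those of a DAG on the features. That DAG has the fewest parameters, because the sets that index its parameters also index parameters of every other I-map. Neither step uses a lemma of the thesis or the transformation theorem of Chickering (2002), which is the usual route to parameter minimality.

The ideas behind both steps have earlier sources.

- The effect of conditioning on the ancestors of a variable is described by Richardson and Spirtes (2002) and by Armen and Evans (2018). Sadeghi (2011) characterizes when the resulting graphs are equivalent to DAGs. Our Lemma 3.1 is a special case of this theory, proved directly. Chordless cycles also appear as an obstruction to learning under selection in Akbari et al. (2021).
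- The sets in Lemma 3.2 are those of the characteristic imset (Studený, Hemmecke, & Lindner, 2010). Their description by separation statements is given by Hu and Evans (2020).
- Chapter 4 uses the elimination graph of Rose, Tarjan, and Lueker (1976).

Our contribution is the resulting short proof, together with the correction of the ANB theorem.

# Chapter 2. Bayesian Network

## 1. Separation and I-maps

Let $\mathbf V$ be a finite set of variables, where $X$ has $r_X\ge2$ states. The data are $N$ independent samples from a distribution $P$. For disjoint sets, $I_P(\mathbf X,\mathbf Y\mid\mathbf Z)$ denotes conditional independence, and $I_G(\mathbf X,\mathbf Y\mid\mathbf Z)$ denotes d-separation in a DAG $G$. We call $G$ an *I-map* of a relation $I$ if $I_G\subseteq I$, and a *perfect map* if $I_G=I$. When no relation is named, it is $I_P$.

The *family* of $X$ is $\mathbf{Fa}(X,G)=\{X\}\cup\mathbf{Pa}(X,G)$. The number of parameters of $G$ is

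$$\dim G=\sum_X (r_X-1)\prod_{Y\in\mathbf{Pa}(X,G)}r_Y .$$

Let $\mathbf{An}(\mathbf T,G)$ consist of $\mathbf T$ and its ancestors. For a set $\mathbf W$ closed under taking parents, the *moral graph* $M(G,\mathbf W)$ is the undirected graph on $\mathbf W$ that joins any two members of $\mathbf{Fa}(X,G)$, for each $X\in\mathbf W$. We use the following textbook facts.

**Theorem 2.1** (Lauritzen, Dawid, Larsen, & Leimer, 1990)

1. *$I_G(\mathbf X,\mathbf Y\mid\mathbf Z)$ holds if and only if $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$ in $M(G,\mathbf{An}(\mathbf X\cup\mathbf Y\cup\mathbf Z,G))$.*
2. *$G$ is an I-map if, in some topological order, each variable is independent of its other predecessors given its parents.*

Part 1 gives the *predecessor rule*: in a topological order, any set of predecessors of $X$ that contains the parents of $X$ d-separates $X$ from its remaining predecessors.

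An undirected graph is *chordal* if every cycle of length at least four has a chord. A chordal graph has an acyclic orientation in which the parents of each vertex are pairwise adjacent (Fulkerson & Gross, 1965).

## 2. Bayesian Network Classifier

Let $X_0$ be the class variable and $\mathbf F=\mathbf V\setminus\{X_0\}$ the set of features. Every ANB has the form $H^+$, obtained from a DAG $H$ on $\mathbf F$ by adding an edge from $X_0$ to each feature. For sets of features, define

$$I_0(\mathbf X,\mathbf Y\mid\mathbf Z)\iff I_P(\mathbf X,\mathbf Y\mid\mathbf Z\cup\{X_0\}).$$

Then

$$H^+\text{ is an I-map}\iff I_H\subseteq I_0,\qquad\qquad \dim H^+=r_{X_0}-1+r_{X_0}\dim H. \tag{2.1}$$

The forward implication holds because conditioning on $X_0$ blocks every path through $X_0$ in $H^+$. The converse follows from the predecessor rule and Theorem 2.1(2), with $X_0$ placed first.

**Definition 2.1** *A method is* consistent for the ANB structure *if, with probability one, for all sufficiently large $N$ it returns an I-map ANB with the fewest parameters among I-map ANBs. If it returns an equivalence class of ANBs, every member must have this property.*

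## 3. Constraint-based learning of ANB

The *base procedure* is RAI with transitivity. It reads the data only through Bayes factor tests of conditional independence. The method of the thesis, *RAI-ANB*, runs the base procedure on $\mathbf F$, adds $X_0$ to the conditioning set of every test, and finally adds the edges out of $X_0$. As in the prose and proofs of the thesis, an edge is deleted only when a test reports that its endpoints are independent. (The first conditional of Algorithm 2 in the thesis is misprinted in this respect.)

**Assumption 2.1** *The true structure $G^*$ is a perfect map of $P$.*

The thesis relies on this assumption when its Lemmas 3.2 and 3.3 infer dependence from open paths. Its printed assumption has a different quantifier, which we treat in Corollary 3.1 and Example 4.2.

Like the thesis, we start from two properties of the base procedure. Neither concerns class variables or parameter counts.

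**(T)** *With probability one, all tests give the correct answer for all sufficiently large $N$* (Natori et al., 2017).

**(R)** *If the answers are the d-separations of a DAG $D$, the base procedure returns the Markov equivalence class $\{H:I_H=I_D\}$* (Yehezkel & Lerner, 2009; Honda et al., 2019).

Our results hold for every $P$ that satisfies Assumption 2.1 and (T). For strictly positive $P$, property (T) can be checked directly. Stirling's formula gives

$$\log\mathrm{BF}(X,Y\mid\mathbf Z)=N\hat I-\tfrac d2\log N+O(1),$$

where $\hat I$ is the empirical conditional mutual information and $d=(r_X-1)(r_Y-1)\prod_{Z\in\mathbf Z}r_Z>0$. Under dependence, $\hat I$ has a positive limit. Under independence, $P$ is a zero of this smooth nonnegative function, so the law of the iterated logarithm gives $N\hat I=O(\log\log N)$ almost surely. Each of the finitely many tests therefore eventually has the correct sign.

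Property (R) asks no more of the procedure than the proof in the thesis does. That proof takes it that an edge is deleted exactly when a separating set exists, and that triples are oriented from the separating sets. In a DAG, two vertices can be separated exactly when they are nonadjacent. A common neighbour lies in no separating set if the triple is head-to-head, and in every separating set otherwise. These data determine the equivalence class (Verma & Pearl, 1990).

# Chapter 3. Proposed Proof

## 1. Conditioning on the class variable

Define

$$\mathbf A=\mathbf{An}(\{X_0\},G^*)\setminus\{X_0\},\qquad U=M(G^*,\mathbf A\cup\{X_0\})-X_0 .$$

Thus $U$ joins two ancestors of $X_0$ if they are adjacent in $G^*$ or have a common child in $\mathbf A\cup\{X_0\}$.

**Lemma 3.1** *If $U$ is chordal, there is a DAG $D$ on $\mathbf F$ with $I_D=I_0$.*

**Proof:** On $\mathbf A$, let $D$ be an acyclic orientation of $U$ in which the parents of each vertex are pairwise adjacent. Give every other feature $X$ the parents $\mathbf{Pa}(X,G^*)\setminus\{X_0\}$. No edge enters $\mathbf A$ from outside, so $D$ is acyclic.

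Take disjoint $\mathbf X,\mathbf Y,\mathbf Z\subseteq\mathbf F$ with union $\mathbf T$, and put $\mathbf W=\mathbf A\cup\mathbf{An}(\mathbf T,D)$. Directed paths starting in $\mathbf F\setminus\mathbf A$ stay there and are the same in $D$ and $G^*$. Hence $\mathbf{An}(\mathbf T\cup\{X_0\},G^*)=\mathbf W\cup\{X_0\}$. Moreover,

$$M(G^*,\mathbf W\cup\{X_0\})-X_0=M(D,\mathbf W),$$

since each side consists of $U$ and the complete graphs on $\mathbf{Fa}(X,D)$ for $X\in\mathbf W\setminus\mathbf A$. By Theorem 2.1(1), $I_0(\mathbf X,\mathbf Y\mid\mathbf Z)$ is therefore equivalent to separation in $M(D,\mathbf W)$.

Now delete the vertices of $\mathbf W\setminus\mathbf{An}(\mathbf T,D)$ in reverse topological order. Each lies in $\mathbf A$ and has no remaining child when it is deleted. Its neighbours in the moral graph are then its parents, which are pairwise adjacent in $D$, so any path through it can skip it. The deletions thus do not change whether $\mathbf Z$ separates $\mathbf X$ from $\mathbf Y$. They leave $M(D,\mathbf{An}(\mathbf T,D))$, where separation means $I_D(\mathbf X,\mathbf Y\mid\mathbf Z)$. □

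## 2. I-map ANB with the fewest parameters

For a DAG $G$, let

$$\mathcal S(G)=\{\mathbf S:\ X\in\mathbf S\subseteq\mathbf{Fa}(X,G)\text{ for some }X\}.$$

The vertex $X$ is determined by $\mathbf S$, as its last member in a topological order. Writing $r_Y=1+(r_Y-1)$ in the definition of $\dim G$ and expanding gives

$$\dim G=\sum_{\mathbf S\in\mathcal S(G)}\ \prod_{Y\in\mathbf S}(r_Y-1). \tag{3.1}$$

**Lemma 3.2** *Let $D$ and $H$ be DAGs on the same variables with $I_H\subseteq I_D$. Then $\mathcal S(D)\subseteq\mathcal S(H)$, and hence $\dim D\le\dim H$.*

**Proof:** Let $X\in\mathbf S\subseteq\mathbf{Fa}(X,D)$, and let $Y$ be the last member of $\mathbf S$ in a topological order of $H$. Suppose that some $Z\in\mathbf S\setminus\{Y\}$ is not a parent of $Y$ in $H$. Let $\mathbf C$ be the set of predecessors of $Y$ other than $Z$. The predecessor rule gives $I_H(Y,Z\mid\mathbf C)$, and so $I_D(Y,Z\mid\mathbf C)$.

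But $X\in\mathbf C\cup\{Y,Z\}$ and $Y,Z\in\mathbf{Fa}(X,D)$. Thus $Y$ and $Z$ are adjacent in the moral graph of Theorem 2.1(1), a contradiction. Hence $Y\in\mathbf S\subseteq\mathbf{Fa}(Y,H)$. The inequality follows from (3.1). □

These two lemmas give the main theorem.

**Theorem 3.1** *If $U$ is chordal, RAI-ANB is consistent for the ANB structure.*

**Proof:** By (T), with probability one the tests eventually report exactly $I_0$. By Lemma 3.1 and (R), the output is then the nonempty class of ANBs $D^+$ with $I_D=I_0$. Each is an I-map by (2.1). If $H^+$ is any I-map ANB, then $I_H\subseteq I_0=I_D$. Lemma 3.2 and (2.1) give $\dim D^+\le\dim H^+$. □

The minimizer is unique up to Markov equivalence. Indeed, equality forces $\mathcal S(D)=\mathcal S(H)$. The members of size two and three determine the edges and the head-to-head triples with nonadjacent ends.

The hypothesis holds, for example, if $X_0$ has no parents, if all its ancestors are parents, or if $|\mathbf A|\le3$. It also holds under the assumption printed in the thesis:

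$$\text{for all }X,Y\text{ and all }\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}:\qquad I_P(X,Y\mid\mathbf Z)\iff X,Y\text{ are nonadjacent in }G^*. \tag{3.2}$$

**Corollary 3.1** *If the perfect map $G^*$ satisfies (3.2), RAI-ANB is consistent for the ANB structure.*

**Proof:** A path $X-Z-Y$ in $G^*$ is open given either $\emptyset$ or $\{Z\}$, so (3.2) forces $X$ and $Y$ to be adjacent. Every component of $G^*$ is therefore complete. Hence $U$ is complete, and Theorem 3.1 applies. □

Since (3.2) admits only disjoint unions of complete graphs as perfect maps, the thesis presumably intends Assumption 2.1 alone. The next chapter shows that its theorem is false in that generality.

# Chapter 4. Limits of the Claim

We use two consequences of Theorem 2.1(1). On subsets of $\mathbf A$, the relation $I_0$ is separation in $U$. For any $\mathbf C\subseteq\mathbf F$, a path in $U$ from $X$ to $Y$ that avoids $\mathbf C$ rules out $I_0(X,Y\mid\mathbf C)$.

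## 1. Counterexamples

**Example 4.1** Let all variables be binary, and let $G^*$ consist of the two paths

$$X_1\to X_2\to X_3\to X_0,\qquad X_1\to X_4\to X_0 .$$

A DAG is a perfect map for almost every choice of its conditional probability tables (Meek, 1995), so we can choose a strictly positive $P$ with perfect map $G^*$. Here $\mathbf A=\mathbf F$, and $U$ is the cycle $X_1-X_2-X_3-X_4-X_1$. The only independences between features given $X_0$ are

$$I_0(X_1,X_3\mid\{X_2,X_4\}),\qquad I_0(X_2,X_4\mid\{X_1,X_3\}). \tag{4.1}$$

Run RAI-ANB with correct tests. Tests with fewer than two conditioning features delete nothing, so the graph stays complete and undirected. The next round deletes both diagonals, because deleting one leaves the separating set of the other available. No edge of $U$ is ever deleted. The learned feature graph therefore has exactly the edges of $U$.

Every acyclic orientation of $U$ has a sink. The two neighbours of the sink are nonadjacent, so they are d-separated by the parents of the later one. This set omits the sink, so the independence is not in (4.1). Hence **no ANB with the learned edges is an I-map**. By (T), this happens almost surely for all large $N$, which refutes Theorems 3.1 and 3.2 of the thesis under Assumption 2.1.

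The example also locates the error. Let $H$ consist of $X_1\to X_2\to X_3$ and $X_1\to X_4\to X_3$. Then $H^+$ contains every adjacency of $G^*$. Every two-edge path of $G^*$ either keeps its orientation or has adjacent ends in $H^+$. So $H^+$ meets the three conditions of Theorem 2.3 of the thesis without being an I-map.

**Example 4.2** Condition (3.2) without a perfect map does not save the claim. Let $X_0,X_1,X_2$ be independent fair bits. Let $X_3$ be the pair $(X_1,X_2)$ with each coordinate flipped independently with probability $1/4$. Then (3.2) holds for the structure $X_1\to X_3\leftarrow X_2$ with $X_0$ isolated.

RAI-ANB separates $X_1$ from $X_2$ given $X_0$ alone. It therefore returns the ANB on $X_1\to X_3\leftarrow X_2$, which has 29 parameters. But $I_0(X_1,X_2\mid\{X_3\})$ also holds, so the ANB on $X_1\to X_3\to X_2$ is an I-map with 23 parameters.

## 2. General networks

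We return to Assumption 2.1, with $U$ arbitrary. For an order $\sigma$ of $\mathbf A$, define a DAG $D_\sigma$ on $\mathbf F$ as follows.

- The parents of $X\in\mathbf A$ are the earlier vertices joined to $X$ by a path in $U$ whose interior vertices, if any, are all later than $X$.
- The parents of $X\in\mathbf F\setminus\mathbf A$ are $\mathbf{Pa}(X,G^*)\setminus\{X_0\}$.

**Lemma 4.1** *Every $D_\sigma^+$ is an I-map. Conversely, let $H^+$ be an I-map, and let $\sigma$ be induced by a topological order of $H$. Then $H$ contains every edge of $D_\sigma$ inside $\mathbf A$, and $\dim D_\sigma\le\dim H$.*

**Proof:** List $X_0$, then $\mathbf A$ in the order $\sigma$, then the other features in a topological order of $G^*$. We verify the condition of Theorem 2.1(2). For $X\in\mathbf A$, on any path in $U$ from $X$ to an earlier vertex, the first vertex earlier than $X$ is a parent of $X$. So the parents separate $X$ in $U$ from the other earlier vertices. For $X\in\mathbf F\setminus\mathbf A$, its predecessors are also its predecessors in a topological order of $G^*$, and the predecessor rule for $G^*$ applies. Hence $D_\sigma^+$ is an I-map.

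For the converse, let $Y\to X$ be an edge of $D_\sigma$ inside $\mathbf A$. Let $\mathbf C$ be the set of predecessors of $X$ other than $Y$ in the order of $H$. The path defining the edge avoids $\mathbf C$, so $I_0(X,Y\mid\mathbf C)$ fails. By the predecessor rule, $Y\to X$ is an edge of $H$.

Thus every member of $\mathcal S(D_\sigma)$ whose last vertex is in $\mathbf A$ belongs to $\mathcal S(H)$. Every other member belongs to $\mathcal S(G^*)$, and so to $\mathcal S(H^+)$ by Lemma 3.2. As it omits $X_0$, it belongs to $\mathcal S(H)$. Now apply (3.1). □

**Theorem 4.1** *If $U$ is not chordal, every I-map ANB has an edge between two features $X,Y$ such that $I_0(X,Y\mid\mathbf C)$ holds for some $\mathbf C$.*

**Proof:** Take $H$ and $\sigma$ as in Lemma 4.1, and a chordless cycle of $U$ of length at least four. Let $X$ and $Y$ be the two neighbours on the cycle of its last vertex under $\sigma$. They are adjacent in $D_\sigma$, and hence in $H$. They are not adjacent in $U$, so $I_0(X,Y\mid\mathbf A\setminus\{X,Y\})$ holds. □

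RAI-ANB is designed to delete every such edge, and the proof of Theorem 3.2 of the thesis asserts that it does. For any method with this behaviour, the hypothesis of our Theorem 3.1 cannot be weakened. The unrestricted conclusion can be recovered by changing the method.

**Theorem 4.2** *The following method is consistent for the ANB structure, whether or not $U$ is chordal. Run the base procedure on all of $\mathbf V$ with the ordinary tests. Form $\mathbf A$, $U$, and the graphs $D_\sigma$ from any DAG in the resulting class. Return a $D_\sigma^+$ with the fewest parameters.*

**Proof:** By (T) and (R), almost surely the chosen DAG is a perfect map for all large $N$, so it can serve as $G^*$. By Lemma 4.1 and (2.1), every $D_\sigma^+$ is an I-map, and every I-map ANB has at least as many parameters as one of them. □

# Chapter 5. Conclusion

We proved that RAI-ANB converges to an I-map ANB with the fewest parameters whenever $U$ is chordal. The proof needs one identity between moral graphs and one inclusion between families of sets. It covers every perfect map allowed by the printed assumption of the thesis.

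For arbitrary perfect maps the claim is false. When $U$ is not chordal, every I-map ANB must retain an edge between conditionally independent features. The method of Theorem 4.2 chooses such edges optimally, but it searches over orders of the ancestors of the class variable, and we make no claim that it is efficient when there are many ancestors.
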